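# Which Horizons Converge? Tabular Model-Augmented Actor-Critic with a Fully Optimized Actor

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-augmented actor-critic (MAAC) trains one stationary policy on $H$-step model rollouts that start in a replay buffer and end in a critic. Its analysis bounds the effect of model and critic errors, and leaves open whether the method works when the model is perfect. We settle this for the tabular algorithm with an exact model, no entropy bonus, an actor optimized to a critical point, and a critic that moves at rate $\tau$ toward its $m$-step target. For every $\tau\in(0,1]$ and every discount $\gamma\ge0.97$, the algorithm converges for all finite MDPs, full-support buffers and initial critics **if and only if $H=0$ or $H=m=1$**. In every other case there is an instance on which it alternates forever between two suboptimal policies. Each is the only critical point of its objective, and the loss does not vanish as $\tau\to0$. For every $H\ge1$ with $\gamma^{4H+1}\ge0.7$, cycles also occur with exact policy evaluation and on-policy data.

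## 1 Introduction

Clavera et al. (2020) proposed MAAC, which improves a policy by differentiating through $H$ steps of a learned model followed by a learned Q-function. They view $H$ as a dial between a model-free update ($H=0$) and direct optimization of the return ($H=\infty$). They also use the model to lengthen the critic's targets. In the tabular setting both ends of the dial are sound: one is policy iteration, and the other solves the problem outright.

Their monotonic improvement theorem compares a step computed from the learned functions with a step computed from the true ones. When the errors vanish, it says that the two steps are equally good. A natural strengthening would show that the errors are the only obstacle, as they are in approximate policy iteration. *With a perfect model, for which horizons does the actor-critic loop find an optimal policy?*

In this work, we answer this question for a tabular actor that is fully optimized between critic updates. The answer depends on the actor horizon $H$ and the critic horizon $m$. For $\gamma\ge0.97$ and any critic rate $\tau$, it is as follows.

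| | $m=1$ | $2\le m\le\infty$ |
|---|---|---|
| $H=0$ | converges (classical) | converges (classical) |
| $H=1$ | **converges** | **can cycle** |
| $2\le H<\infty$ | **can cycle** | **can cycle** |

Exactly one model-based setting admits a general guarantee, and it uses the shortest critic target. At $H=1$, replacing that target by exact policy evaluation destroys convergence. Slowing the critic does not restore the guarantee in any failing case.

The cause is that one policy acts at every step of the rollout. A state met early in the rollouts looks far ahead, while a state met late is nearly greedy, so the buffer silently gives each state its own lookahead. We show how to prescribe these lookaheads, and we use them to build a loop in which each policy produces the critic that selects the other.

## 2 Related Work

**Value Gradients.** Objectives of this type appear in stochastic value gradients (Heess et al., 2015; Amos et al., 2021) and in differentiable simulation (Xu et al., 2022). Multi-step model targets for the critic are due to Feinberg et al. (2018) and Buckman et al. (2018). Zhang et al. (2023) bound the policy gradient norm reached by such methods in terms of accumulated bias and variance. These works do not determine whether the loop converges to an optimal policy under an exact model.

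**Multi-Step Policy Iteration.** The case $H=0$ is modified, or optimistic, policy iteration (Puterman & Shin, 1978; Bertsekas & Tsitsiklis, 1996). The closest work to ours is by Efroni et al. (2018; 2019), whose actor solves a separate $h$-step planning problem at each state. They prove that this scheme converges under exact evaluation. With $m$-step evaluation, they show that one iteration can multiply the error by $\gamma^m+\gamma^h$. That obstruction concerns a single iteration and disappears for large $m$. For the shared actor of MAAC we obtain persistent cycles, including at $m=\infty$.

Sun et al. (2018) analyze a truncated objective under the assumption that one stationary policy optimizes it from every start state at once. We make no such assumption. The counterexamples of Williams & Baird (1993) use asynchronous updates, whereas ours update all states together.

**Time-Inconsistent Planning.** Decision makers who weigh the future differently at different points can fall into self-defeating plans (Strotz, 1955; Kleinberg et al., 2016). We borrow from this literature the idea of a chain in which each decision overpays to avoid the next one.

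## 3 Background

### 3.1 Reinforcement Learning

We consider a finite MDP with reward $r$ and discount $\gamma\in(0,1)$. A state is *forced* if it has one action, and is a *decision state* otherwise. Policies are stationary, possibly randomized, and unrestricted. Writing $\pi Q(s)=\sum_a\pi(a|s)Q(s,a)$, the Bellman operators are

$$T_\pi Q(s,a)=r(s,a)+\gamma\,\mathbb E[\pi Q(s')],\qquad TQ(s,a)=r(s,a)+\gamma\,\mathbb E[\max_bQ(s',b)].$$

Their fixed points are $Q^\pi$ and $Q^*$, and we set $T_\pi^\infty Q=Q^\pi$. All norms are sup norms. The *loss* of $\pi$ is $\|V^*-V^\pi\|$.

### 3.2 The MAAC Objective

Given a critic $Q$ and a buffer distribution $\mu$ with full support, the actor maximizes

$$J(\pi;Q,\mu)=\mathbb E_{s_0\sim\mu,\ a_t\sim\pi}\Big[\sum_{t=0}^{H-1}\gamma^tr(s_t,a_t)+\gamma^HQ(s_H,a_H)\Big].$$

The expectation uses the true dynamics. A policy is a *critical point* if no feasible direction has positive derivative. Every local maximum is critical. A global maximum exists, so a unique critical point is the global maximum.

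## 4 Convergence of the Model-Augmented Iteration

We first state the algorithm and its first-order conditions. We then give the convergent cases and the two tools behind the cycles.

### 4.1 Algorithm

> **Algorithm 1: Exact MAAC.** Fix $0\le H<\infty$, $m\in\{1,2,\dots,\infty\}$, $\tau\in(0,1]$ and $Q_0$. For $k=0,1,\dots$:
> 1. Take a buffer distribution $\mu_k$ with full support.
> 2. Let $\pi_k$ be any critical point of $J(\cdot\,;Q_k,\mu_k)$.
> 3. Set $Q_{k+1}=(1-\tau)Q_k+\tau\,T_{\pi_k}^mQ_k$.

The choice $m=1$ is the ordinary Bellman target. Larger $m$ gives fixed-horizon value expansion, and $m=\infty$ gives exact evaluation. The rate $\tau$ models a slowly moving critic. We write

$$\bar\tau=1-\tau,\qquad h=1+\bar\tau\in[1,2).$$

**Lemma 4.1 (First-Order Conditions).** *Let $\nu_0(s),\dots,\nu_H(s)$ be the probability weights with $\nu_j(s)\propto\gamma^{H-j}\Pr(s_{H-j}=s)$, for rollouts of $\pi$ from $\mu$. Then $\pi$ is critical if and only if, at every state $s$, it is supported on the maximizers of*

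$$a\mapsto\sum_{j=0}^H\nu_j(s)\,(T_\pi^jQ)(s,a).$$

*Proof.* See Appendix A.1.

We call $T_\pi^jQ$ the score at *depth* $j$. Each state mixes the depths according to the times at which rollouts visit it.

### 4.2 Convergent Horizons

**Theorem 4.1 (Convergence).** *Let $H=0$ or $H=m=1$. For every finite MDP, every $\gamma$, $\tau$ and $Q_0$, every sequence $\mu_k$, and every choice of critical points, $Q_k\to Q^*$ and $\pi_k$ is optimal for all large $k$. If $H=m=1$, then*

$$\|Q_k-Q^*\|\le\frac{2}{1-\gamma}\big(1-\tau(1-\gamma)\big)^k\,\|Q_0-Q^*\|.$$

*Proof.* See Appendix A.2.

For $H=m=1$ the actor need not be greedy. The proof shows that the positive part of the Bellman residual contracts nonetheless, whatever the mixture of depths.

### 4.3 Building a Cycle

The first tool lets the buffer assign a depth to each state.

**Lemma 4.2 (Assigning Depths).** *List the decision states as $x_1,\dots,x_N$, with depths $j_i\in\{0,\dots,H\}$. Suppose that, under any actions, every decision state visited at times $1,\dots,j_i$ from $x_i$ has index less than $i$. Take finitely many pairs $(Q,\pi)$, with $\pi$ deterministic, such that $\pi(x_i)$ is the strict maximizer of $T_\pi^{j_i}Q(x_i,\cdot)$ for every $i$.*

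*Then one can add forced states, unreachable from the original states, and choose one full-support $\mu$ with the following property. For each pair, $\pi$ is the only critical point for every critic sufficiently close to $Q$ on the original states.*

*Proof.* See Appendix A.3.

The second tool produces rewards for which a prescribed pair of critics is a periodic orbit. Take a finite set of states with actions $X$ and $Y$, together with an absorbing state $\bot$ of reward zero. The letters $X,Y$ also denote the two constant policies.

We specify transitions by the discounted kernels $K_a(s,t)=\gamma P(t\,|\,s,a)$ on the states other than $\bot$. Any nonnegative matrices with row sums at most $\gamma$ can be used, with the remaining probability sent to $\bot$. Put

$$S_a^j=\sum_{t=0}^{j-1}K_a^t,\qquad K_a^\infty=0,\qquad Q_W(s,a)=r(s,a)+(K_aW)(s).$$

Here $W$ is a function of the state, and all values at $\bot$ are zero.

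**Lemma 4.3 (Two-Phase Orbits).** *Let the functions $\alpha,\beta$ satisfy*

$$S_X^m\alpha+S_Y^m\beta=0.\tag{1}$$

*Define $r(\cdot,X)=\alpha$, $r(\cdot,Y)=\bar\tau\beta+\tau K_Y^m\beta$, $W_0=0$ and $W_1=\tau S_X^m\alpha$. The critic update with policy $X$ maps $Q_{W_0}$ to $Q_{W_1}$, and the update with policy $Y$ maps $Q_{W_1}$ to $Q_{W_0}$.*

*Moreover, $X$ strictly maximizes $T_X^jQ_{W_0}(s,\cdot)$ exactly when $(X_j)$ holds at $s$, and $Y$ strictly maximizes $T_Y^jQ_{W_1}(s,\cdot)$ exactly when $(Y_j)$ holds at $s$, where*

$$\alpha+K_XS_X^j\alpha>\bar\tau\beta+\tau K_Y^m\beta+K_YS_X^j\alpha,\tag{$X_j$}$$

$$\beta+K_YS_Y^j\beta>\bar\tau\alpha+\tau K_X^m\alpha+K_XS_Y^j\beta.\tag{$Y_j$}$$

*Proof.* See Appendix A.4.

The functions $\alpha$ and $\beta$ are the advantages, under the current critic, of the actions played in the two phases. Finding a cycle thus reduces to solving (1) and these inequalities in an order allowed by Lemma 4.2.

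## 5 Results

We now address three questions: 1) Does any other pair of horizons converge? 2) Do the cycles survive when the buffer holds the agent's own data? 3) What does this imply for guarantees on MAAC?

### 5.1 All Other Horizons Can Cycle

**Theorem 5.1 (Cycles).** *Let $H\ge1$, $(H,m)\ne(1,1)$, $\tau\in(0,1]$ and $\gamma\in[0.97,1)$. There are a finite MDP with rewards in $[-1,1]$ and at most two actions per state, a fixed full-support buffer $\mu$, and a nonempty open set of initial critics from which:*

1. *the actor objective has exactly one critical point at every iteration;*
2. *this critical point alternates forever between two deterministic policies;*
3. *each of the two policies has loss at least $0.01$.*

*The MDP has ten decision states if $m\ge2$, and $O(\log(2/\tau))$ decision states if $m=1$.*

*Proof.* See Appendix A.5.

Theorems 4.1 and 5.1 together give the table in Section 1.

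For $m\ge2$, the construction consists of a greedy state $w$, a ladder of states at depth one, and a mirror copy of both. In one phase, $w$ has a positive advantage. The bottom of the ladder accepts a negative advantage in order to reach $w$. The next rung sees that cost but not the compensation behind it, so it pays more to reach $w$ directly. The costs grow up the ladder. Since $w$ leads to the top rung, the critic eventually registers them there, which flips $w$ and activates the mirror copy.

For $m=1$, Theorem 4.1 rules out such a loop at depth one. At depth two, we instead multiply the advantage by a constant at each of $O(\log(2/\tau))$ stages.

### 5.2 Exact Evaluation and the Agent's Own Data

The buffer in Theorem 5.1 is fixed. We next let the agent collect it from an initial distribution $p_0$.

**Theorem 5.2 (Cycles with Collected Data).** *Let $H\ge1$, $m=\infty$ and $\tau\in(0,1]$. Suppose one of the following holds.*

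*(a) The buffer $\mu_k$ is the normalized discounted state occupancy of $\pi_{k-1}$ from $p_0$, and $\gamma^{4H+1}\ge0.7$.*

*(b) The buffer $\mu_k$ is any mixture of the empirical state laws of $L$-step episodes from $p_0$ (uniform over times $0,\dots,L-1$) under earlier policies, and $\gamma^{4H+L}\ge0.7$.*

*Then there are an MDP with eight decision states and rewards in $[-1,1]$, a full-support $p_0$, an initial policy $\pi_{-1}$, and a nonempty open set of initial critics for which conclusions 1 and 2 of Theorem 5.1 hold. Each of the two policies has loss at least $1$.*

*Proof.* See Appendix A.6.

At $\gamma=0.99$, part (a) covers $1\le H\le8$. With $\tau=1$, it is policy iteration with the greedy step replaced by exact maximization of the MAAC objective. The model and the critic are exact and the data are on-policy, yet the iteration cycles. Part (b) includes a cumulative replay buffer, provided that episodes are short relative to $1/(1-\gamma)$.

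### 5.3 Consequences for MAAC

These results do not contradict the one-step comparison of Clavera et al. (2020). They limit how far it can be strengthened. For a fully optimized actor and the parameters of Theorem 5.1, there is no general bound on asymptotic loss that vanishes with the model error. Under Theorem 5.2(a) with $\tau=1$, no such bound exists even in terms of model error and policy evaluation error together. A better optimizer cannot help, because each bad policy is the unique critical point of its objective.

## 6 Conclusion

We classified the actor and critic horizons for which exact tabular MAAC always converges, for all critic rates and all $\gamma\ge0.97$. Beyond the model-free case, only one model step paired with a one-step critic target has this guarantee.

The examples are worst cases. They depend on $H$, $m$ and $\tau$, their state distributions are very uneven, and their basins of attraction may shrink with $\tau$. We have not optimized the constant $0.97$. Our results do not cover an entropy bonus, a single actor gradient step per critic update, or cumulative replay of long episodes. It would be useful to know whether any of these restores convergence.

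## A Appendix

### A.1 Proof of Lemma 4.1

The policy enters $J$ once at each time $0,\dots,H$. By the product rule, the derivative in a direction $\delta$ with $\sum_a\delta(a|s)=0$ is

$$\sum_{s,a}\delta(a|s)\sum_{t=0}^H\gamma^t\Pr(s_t=s)\,(T_\pi^{H-t}Q)(s,a).$$

The total weight at $s$ is at least $\mu(s)>0$. Normalizing it and varying one state at a time gives the claim. ∎

### A.2 Proof of Theorem 4.1

Let $\lambda=\bar\tau+\tau\gamma<1$. For a function $f$, write $[f]_+=\max(0,\max f)$. In one iteration, abbreviate $Q=Q_k$, $Q'=Q_{k+1}$, $\pi=\pi_k$ and $e=T_\pi Q-Q$.

**The case $H=m=1$.** Let $\rho_k=[TQ_k-Q_k]_+$, so that $e\le\rho_k$. By Lemma 4.1, for every $s$ and $b$,

$$Q(s,b)+\nu_1(s)e(s,b)\le\pi Q(s)+\nu_1(s)\,\pi e(s).$$

Adding $\nu_0(s)e(s,b)$ to both sides gives $T_\pi Q(s,b)\le\pi Q(s)+\rho_k$. Hence

$$(TT_\pi Q-T_\pi Q)(s,a)=\gamma\,\mathbb E\big[\max_bT_\pi Q(s',b)-\pi Q(s')\big]\le\gamma\rho_k.$$

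Since $T$ is convex,

$$TQ'-Q'\le\bar\tau(TQ-Q)+\tau(TT_\pi Q-T_\pi Q)\le\lambda\rho_k.$$

Thus $\rho_k\le\lambda^k\rho_0\le2\lambda^k\|Q_0-Q^*\|$. Iterating $TQ_k\le Q_k+\rho_k$ gives $Q^*-Q_k\le\rho_k/(1-\gamma)$. In the other direction, $Q'\le\bar\tau Q+\tau TQ$ gives $[Q'-Q^*]_+\le\lambda[Q-Q^*]_+$. This proves the stated rate.

**The case $H=0$.** We include the standard argument. Here $\pi$ is greedy, so $e=TQ-Q$. Let $K$ be the linear part of $T_\pi$, and let $\sigma_k=[Q_k-TQ_k]_+$. We have $Q'=Q+\tau\sum_{t<m}K^te$, and so

$$TQ'-Q'\ge T_\pi Q'-Q'=\bar\tau e+\tau K^me\ge-\lambda\sigma_k.$$

Hence $\sigma_k\le\lambda^k\sigma_0$. From $Q^*\ge Q^\pi=Q+(I-K)^{-1}e$ we get $[Q-Q^*]_+\le\sigma_k/(1-\gamma)$. From $Q'\ge\bar\tau Q+\tau TQ-\sigma_k/(1-\gamma)$ we get

$$[Q^*-Q']_+\le\lambda[Q^*-Q]_++\sigma_k/(1-\gamma).$$

Therefore $Q_k\to Q^*$.

**Optimality of the policies.** Let $\delta=\|Q_k-Q^*\|$. Let $g$ be the largest gap $V^*(s)-Q^*(s,a)$ over actions used by $\pi_k$. For $j\in\{0,1\}$,

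$$Q^*-\delta-\gamma g\le T_{\pi_k}^jQ_k\le Q^*+\delta.$$

Comparing a used action with an optimal action in Lemma 4.1 gives $g\le2\delta+\gamma g$. For large $k$, this places $g$ below the smallest positive gap of the MDP, so $g=0$. ∎

### A.3 Proof of Lemma 4.2

For each $i$, add a path of $H-j_i$ forced zero-reward steps that ends at $x_i$. Its head is $x_i$ itself if $j_i=H$. Give the $i$-th head mass proportional to $\eta^i$, and give every other state mass proportional to $\eta^{N+1}$.

Under any policy, a rollout from the $l$-th head is at $x_l$ at time $H-j_l$. During its remaining $j_l$ steps, it meets only decision states of index less than $l$. So $x_i$ is never visited from a head $l<i$, and from head $i$ it is visited only at time $H-j_i$. All other starting states have total unnormalized mass $O(\eta^{i+1})$. It follows that

$$\nu_{j_i}(x_i)=1-O(\eta)\quad\text{uniformly over policies.}$$

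Fix a pair $(Q,\pi)$, and let $\tilde\pi$ be critical for a critic $\tilde Q$ near $Q$. Suppose inductively that $\tilde\pi=\pi$ at $x_1,\dots,x_{i-1}$. The depth-$j_i$ scores at $x_i$ depend on the policy only at those states. They therefore favor $\pi(x_i)$ by a fixed positive margin. The scores at other depths are uniformly bounded. For small $\eta$, Lemma 4.1 forces $\tilde\pi=\pi$ at $x_i$.

A critical point exists, so it is $\pi$. There are finitely many pairs, so one $\eta$ serves them all. ∎

### A.4 Proof of Lemma 4.3

Let $A_W(s,a)=Q_W(s,a)-W(s)$. For $\pi\in\{X,Y\}$, induction on $j$ gives

$$T_\pi^jQ_W=Q_{\tilde W},\qquad\tilde W=W+S_\pi^jA_W(\cdot,\pi).\tag{2}$$

At $W_0=0$ the advantages equal the rewards. At $W_1=\tau S_X^m\alpha=-\tau S_Y^m\beta$, the identity $(I-K_a)S_a^m=I-K_a^m$ gives

$$A_{W_1}(\cdot,Y)=\beta,\qquad A_{W_1}(\cdot,X)=\bar\tau\alpha+\tau K_X^m\alpha.\tag{3}$$

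The map $W\mapsto Q_W$ is affine. By (2), the two updates therefore send $W_0$ to $W_0+\tau S_X^m\alpha=W_1$, and $W_1$ to $W_1+\tau S_Y^m\beta=W_0$. Also by (2),

$$T_\pi^jQ_W(s,a)-W(s)=A_W(s,a)+\big(K_aS_\pi^jA_W(\cdot,\pi)\big)(s).$$

Comparing the two actions yields $(X_j)$ and $(Y_j)$. ∎

### A.5 Proof of Theorem 5.1

Set $c=0.97$. All kernels below have row sums at most $c$, so they are valid for every $\gamma\ge c$. We write "$X\to t$ with weight $\omega$" for $K_X(s,t)=\omega$. Unlisted entries are zero.

Every state $s$ has a mirror state $s'$, with $(s')'=s$ and

$$K_X(s',t')=K_Y(s,t),\qquad\alpha(s')=\beta(s).$$

Condition $(X_j)$ at $s'$ is condition $(Y_j)$ at $s$, and conversely. It therefore suffices to check (1) and both inequalities at the unprimed states.

#### Step 1: The construction for $H\ge1$ and $m\ge2$

Choose $\max(\bar\tau,0.99)<p<q<1$. Let $\iota=1$ if $m=2$, and $\iota=0$ otherwise. Put $B_i=0$ for $i\le0$, including $i=-\infty$, and

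$$hB_1=q-\iota,\qquad hB_2=hB_3=q,\qquad hB_4=q-1+\iota+\bar\tau B_{4-m}.$$

Let $\Sigma_i=\sum_{t<m}B_{i-t}$, and define

$$A_0=0,\qquad A_i=-\Sigma_i-\iota\quad(i=1,2,3),\qquad A_4=-\Sigma_4.$$

Direct summation gives

$$\Sigma_4=\begin{cases}q(3h-1)/h^2,&m=2,\\ q(3h-1)/h^2-(1-q)/h,&m=3,\\ (4q-1)/h,&m\ge4.\end{cases}$$

Since $(3h-1)/h^2\ge5/4$ on $[1,2]$, we have $\Sigma_4>1.2>c^{-5}$ in every case. Hence $\omega=1/(c^4\Sigma_4)$ is at most $c$. The unprimed states are as follows.

| State | Action $X$ | Action $Y$ | $\alpha$ | $\beta$ | Depth |
|---|---|---|---|---|---|
| $w$ | $z_4$, weight $\omega$ | $z_4'$, weight $p\omega$ | $1$ | $p$ | 0 |
| $z_1$ | $w$, weight $c$ | $\bot$ | $cA_1$ | $cB_1$ | 1 |
| $z_i$, $i=2,3$ | $w$, weight $c^i$ | $z_{i-1}$, weight $c$ | $c^iA_i$ | $c^iB_i$ | 1 |
| $z_4$ | $\bot$ | $z_3$, weight $c$ | $c^4A_4$ | $c^4B_4$ | 1 |

The order $w,w',z_1,z_1',\dots,z_4,z_4'$ satisfies the reachability hypothesis of Lemma 4.2. The sequences $(K_X^t\alpha)_{t\ge0}$ and $(K_Y^t\beta)_{t\ge0}$ are

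$$\begin{array}{lll}
\text{at }w:&(1,-1,0,\dots),&(p,-p,0,\dots),\\
\text{at }z_i,\ i\le3:&c^i(A_i,1,-1,0,\dots),&c^i(B_i,B_{i-1},\dots),\\
\text{at }z_4:&c^4(A_4,0,\dots),&c^4(B_4,B_3,\dots).
\end{array}$$

Summing the first $m$ terms verifies (1).

*Conditions at $w$.* They read $1>\bar\tau p$ and $p>\bar\tau$, and both hold.

*Condition $(X_1)$ at $z_i$ for $i\le3$.* After division by $c^i$, it reads

$$A_i+1>\bar\tau B_i+\tau B_{i-m}+A_{i-1}.$$

For $i=1$ this is $hB_1<1-\iota$, which holds because $q<1$. For $i=2,3$, the identity $A_i-A_{i-1}=B_{i-m}-B_i$ turns it into $q<1+\bar\tau B_{i-m}$. This holds because $B_{i-m}\ge(q-1)/h$ and $\bar\tau<h$.

*Condition $(X_1)$ at $z_4$.* It reads $A_4>\bar\tau B_4+\tau B_{4-m}+A_3$. Since $A_4-A_3=B_{4-m}-B_4+\iota$, this is $hB_4<\iota+\bar\tau B_{4-m}$. Again it holds because $q<1$.

*Condition $(Y_1)$ at $z_i$ for $i\le3$.* It reads $B_i+B_{i-1}>\bar\tau A_i-\tau\iota+p$, or equivalently

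$$B_i+B_{i-1}+\bar\tau\Sigma_i>p-\iota.$$

We have $\Sigma_i\ge B_i+B_{i-1}$, with equality if $m=2$ and by positivity of $B_1,B_2,B_3$ otherwise. The left side is thus at least $h(B_i+B_{i-1})\ge q-\iota>p-\iota$.

*Condition $(Y_1)$ at $z_4$.* It reads $B_4+B_3>\bar\tau A_4$. The left side is at least $(2q-1)/h>0$, and $A_4<0$.

#### Step 2: The construction for $H\ge2$ and $m=1$

Now (1) says that $\alpha=u$ and $\beta=-u$ for some function $u$, and mirroring means $u(s')=-u(s)$. Write $x=K_Xu$ and $y=K_Yu$. The pairs of conditions $(X_j),(Y_j)$ become

$$\begin{array}{ll}
j=0:&-\tau y<hu<-\tau x,\\
j=1:&\bar\tau y-x<hu<\bar\tau x-y,\\
j=2:&\bar\tau y-x+(K_Y-K_X)x<hu<\bar\tau x-y+(K_X-K_Y)y.
\end{array}$$

Let $G=1.1$, and let $n$ be the least integer with $\tau cG^n>2$. For $1\le i\le n$, put $\xi_i=cG^{i-1}$. Every listed transition to a state other than $\bot$ has weight $c$.

| State | Action $X$ | Action $Y$ | $u$ | Depth |
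|---|---|---|---|---|
| $v_0$ | $v_n$ | $v_n'$ | $-1$ | 0 |
| $f_i$ | $v_{i-1}'$ | $v_{i-1}$ | $0.9\,\xi_i$ | 1 |
| $g_i$ | $\bot$ | $v_{i-1}$ | $(0.1-\bar\tau)\xi_i/h$ | 1 |
| $v_i$ | $f_i$ | $g_i$ | $-G^i$ | 2 |

List $v_0,v_0'$ first, and then $f_i,f_i',g_i,g_i',v_i,v_i'$ for $i=1,\dots,n$. This order satisfies the reachability hypothesis of Lemma 4.2.

*At $v_0$.* We have $y=-x=cG^n$. The conditions ask for $h<\tau cG^n$, which holds.

*At $f_i$.* We have $x=\xi_i$ and $y=-\xi_i$. The conditions ask for $|u|<\xi_i$, which holds.

*At $g_i$.* We have $x=0$ and $y=-\xi_i$. The conditions ask for $-\bar\tau\xi_i<hu<\xi_i$, which holds.

*At $v_i$.* We have

$$x=0.9c\xi_i,\quad y=\frac{0.1-\bar\tau}{h}c\xi_i,\quad K_Xx=c\xi_i,\quad K_Yx=0,\quad K_Xy=K_Yy=-c\xi_i.$$

The upper endpoint of the required interval is at least $-0.1c\xi_i$, which exceeds $hu=-hG^i$. The lower endpoint equals

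$$-c\xi_i\,\frac{h^2+0.9-0.2\bar\tau}{h}\le-1.175\,c^2G^{i-1}h<-hG^i.$$

Here we used $0.9-0.2\bar\tau\ge0.7\ge0.175h^2$ and $1.175c^2>1.1$.

#### Step 3: Uniqueness and stability

In either construction, apply Lemma 4.2 to the pairs $(Q_{W_0},X)$ and $(Q_{W_1},Y)$. This gives one buffer for which $X$ is the only critical point near $Q_{W_0}$, and $Y$ is the only critical point near $Q_{W_1}$.

For a fixed policy, the critic update is a contraction on the original states, and the added states do not affect them. By Lemma 4.3, critics that start close enough to $Q_{W_0}$ alternate between the two neighborhoods forever. This proves conclusions 1 and 2.

#### Step 4: The loss

Replacing $r$ by the advantage $A_{W_1}$ is potential-based shaping, which preserves $V^*-V^\pi$ (Ng et al., 1999). By (3), the shaped MDP is the mirror image of the original with $X$ and $Y$ exchanged. Hence $X$ and $Y$ have the same loss $\ell$ on the original states.

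Let $T_\pi$ now act on state values, and put $M=\max_i\|W_i-V^*\|$. For $\pi\in\{X,Y\}$ and $j\ge1$ we have $V^\pi\le T_\pi^jV^*\le V^*$. Since the kernels have row sums at most $c$, the two critic updates give

$$M\le\bar\tau M+\tau(cM+\ell),\qquad\text{so}\qquad M\le\frac{\ell}{1-c}.$$

Consequently,

$$\|\alpha\|=\|T_XW_0-W_0\|\le(1+c)M+\ell\le\frac{2\ell}{1-c}.$$

All rewards have magnitude at most $\|\alpha\|=\|\beta\|$. Dividing rewards and critics by $\|\alpha\|$ gives rewards in $[-1,1]$ and loss at least $(1-c)/2=0.015$. ∎

### A.6 Proof of Theorem 5.2

**The MDP.** Let $D=H+1$ in case (a) and $D=H+L$ in case (b). In this proof set $c=\gamma^H$, so that $c^3\gamma^D\ge0.7$. Choose $\max(\bar\tau,0.99)<p<q<1$, and put $\omega=h/(3qc^3)$. Then $\omega\le\gamma^D$.

A *link* of length $d$ and weight $\kappa\le\gamma^d$ is a path through $d-1$ new forced states. It is entered with probability $\kappa/\gamma^d$, and otherwise the process moves to $\bot$. The decision states are $w,z_1,z_2,z_3$ and their mirrors, connected as follows.

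- At $z_i$, action $X$ links to $w$, with length $H$ and weight $c^i$.
- At $z_i$ with $i\ge2$, action $Y$ links to $z_{i-1}$, with length $H$ and weight $c$. At $z_1$ it leads to $\bot$.
- At $w$, action $X$ links to $z_3$ with weight $\omega$, and action $Y$ links to $z_3'$ with weight $p\omega$. Both links have length $D$.

By mirroring, both $w$ and $w'$ lead to $z_3$ under $X$ and to $z_3'$ under $Y$.

Define $u(w)=0$, $u(z_i)=-iqc^i/h$ and $u(s')=-u(s)$. At a forced state, let $u$ be $\gamma$ times its value at the successor. Set

$$\alpha=(I-K_X)u,\qquad\beta=-(I-K_Y)u.$$

Then (1) holds with $m=\infty$. Both $\alpha$ and $\beta$ vanish at forced states, so Lemma 4.3 gives those states reward zero. At the decision states,

$$\alpha(w)=1,\qquad\beta(w)=p,\qquad\alpha(z_i)=-\frac{iqc^i}{h},\qquad\beta(z_i)=\frac{qc^i}{h}.$$

**The scores.** The links from $w$ are longer than $H$. At every depth, the conditions at $w$ therefore reduce to $1>\bar\tau p$ and $p>\bar\tau$, which hold.

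At $z_i$, depths below $H$ see only forced states, and depth $H$ sees exactly the next decision state. Divided by $c^i$, the margins are:

- $1-q>0$ for $(X_H)$;
- at least $q(1+i\bar\tau)/h-p\ge q-p>0$ for $(Y_H)$;
- $q(1+i\bar\tau)/h>0$ for $(Y_j)$ with $j<H$.

By mirroring, $(X_j)$ holds at $z_i'$ for every depth $j$.

**The buffer.** Let $p_0$ give mass proportional to $\eta^i$ to each of $z_i,z_i'$, and mass proportional to $\eta^4$ to every other state. Take $\pi_{-1}=Y$. Consider an iteration whose critic is near $Q_{W_0}$ and whose previous policy is $Y$.

Let $R_i$ be the set of states from which $z_i$ can be reached in $1,\dots,H$ steps. For $i\le2$, it consists of $z_{i+1}$ and the forced states of its $Y$-link. For $i=3$, it consists of the last $H$ forced states on the $X$-links of $w$ and $w'$.

An episode that starts at $z_l$ or $z_l'$ with $l\le i$ can enter $R_i$ only through an $X$-link of $w$ or $w'$. In case (a), the data come from $Y$, which never takes these links. In case (b), entering $R_i$ this way takes at least $D-H=L$ steps, which is after the episode ends.

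In both cases $\mu_k(R_i)$ is therefore $O(\eta)$ times $p_0(z_i)$. On the other hand, $\mu_k(z_i)$ is at least $(1-\gamma)p_0(z_i)$ in case (a) and at least $p_0(z_i)/L$ in case (b). Hence $\nu_H(z_i)=1-O(\eta)$, uniformly over rollout policies and over the mixtures allowed in (b).

**The cycle.** Apply Lemma 4.1 to any critical point. It plays $X$ at $w$ and $w'$, since $X$ wins there at every depth. By induction on $i$, it plays $X$ at each $z_i'$ for the same reason. For small $\eta$, another induction shows that it plays $X$ at each $z_i$, where depth $H$ dominates. So $X$ is the only critical point.

By symmetry, $Y$ is the only critical point when the critic is near $Q_{W_1}$ and the previous policy is $X$. Lemma 4.3 and contraction of the critic update give permanent alternation from an open set of initial critics.

**The loss.** By (2), $V^X=u$ and $V^Y=W_1-u=-\bar\tau u$. Thus

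$$V^Y(z_3)-V^X(z_3)=V^X(z_3')-V^Y(z_3')=3qc^3>2.$$

Every reward has magnitude at most $\max(1,3qc^3/h)\le3qc^3$. Dividing rewards and critics by $3qc^3$ gives rewards in $[-1,1]$ and loss at least $1$ for both policies. ∎
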